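# Marginals-to-Models Reducibility via the Second-Order Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Roughgarden and Kearns proved that, for every class of graphs, testing whether given marginals come from a joint distribution reduces in polynomial time to MAP inference. The same holds for finding the closest consistent marginals and a small-support distribution that realizes them. Their proof uses linear programming duality and the ellipsoid method. We give a short proof from elementary linear algebra. We run the second-order perceptron on the answers of the MAP algorithm, multiplying each answer by a suitable power of two. The final least-squares residuals define a distribution whose error is exponentially close to optimal, and Gaussian elimination makes it exactly optimal. The argument needs no duality theorem, volume estimate, rounding of iterates, or linear programming subroutine.

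## 1 Introduction

A table of single and pairwise marginals need not come from any joint distribution. Deciding whether it does is a question about data, with one unknown for each of exponentially many assignments. Roughgarden and Kearns [1] showed that it is no harder than a standard question about models: finding the most probable assignment of a Markov network on the same graph. For every class of graphs, they established the following polynomial-time reductions.

- CONSISTENCY reduces to MAP INFERENCE.
- CLOSEST CONSISTENCY and SMALL SUPPORT reduce to MAP INFERENCE.
- MAX ENTROPY, on strictly feasible instances, reduces to GENERALIZED PARTITION.

Their proofs of the first two are brief because they invoke a deep theorem: the ellipsoid method optimizes exactly over any rational polyhedron that has a separation oracle. The standard proof of that theorem [2] combines a volume estimate, a finite-precision analysis, and lattice basis reduction for polyhedra without interior. To obtain a distribution, one then uses duality and solves a second linear program.

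We replace all of this with one loop, analyzed in four short steps (Theorem 2.2). The loop stores a sum $s=\sum_t x_t$ and a matrix $M=I+\sum_t x_tx_t^\top$, where each $x_t$ is a scaled oracle answer, and it queries $y=M^{-1}s$. The equation $My=s$ can be read as

$$y=\sum_t (1-x_t^\top y)\,x_t .$$

Our scaling keeps $y$ short and every coefficient $1-x_t^\top y$ at least $1/2$. It also makes $\det M$, and hence the total scale, grow exponentially. Dividing the equation by its total weight therefore gives an exponentially short average of the oracle answers. For CONSISTENCY, this average is the error in the marginals of an explicit distribution.

Sections 3 and 4 prove the reductions to MAP INFERENCE at full strength. They are deterministic, exact, and polynomial in the bit length of the input. Appendix A obtains the entropy reduction from the same loop.

**Related Work:** The loop is the second-order perceptron of Cesa-Bianchi, Conconi, and Gentile [3], applied to rescaled examples. Inequality (2) and the use of a determinant as a potential come from the analysis of that algorithm. Rescaling as a route from perceptron-like methods to polynomial time goes back to Betke [4] and Dunagan and Vempala [5]; Chubanov [6] gave a volume-free oracle algorithm. Closest to ours are the algorithms of Hoberg and Rothvoss [7] and Dadush, Végh, and Zambelli [8], which also update a metric by outer products of normalized constraints. They alternate an inner first-order phase with a rescaling step. The idea of correcting positive weights by least squares appears in the kernel algorithm of [8].

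The output of our loop is essentially what Dadush, Végh, and Zambelli [9] call an approximate conic Farkas certificate. They show that such certificates give exact solutions without basis reduction. Following Burrell and Todd [10], they extract them from ellipsoid, rescaling, and cutting-plane methods through certified quadratic forms. Nemirovski, Onn, and Rothblum [11] extract certificates by a backward pass through the cuts; see [12] for a recent use with linear optimization oracles in exact arithmetic. The simplices method of Yamnitsky and Levin [13] is another short substitute for ellipsoids, but it needs a rounding procedure to run in polynomial time [14].

What we add is the observation that, with the scaling (1), the second-order perceptron alone suffices. Its own residuals are the certificate, and its numbers stay short without rounding. We are not aware of an earlier proof along these lines. The gain is in simplicity and not in speed: our oracle count has one more logarithmic factor than that of the ellipsoid method.

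## 2 Preliminaries

### 2.1 Problem Definitions

Let $X_1,\dots,X_n$ take values in $\{0,\dots,k\}$, and let $A$ be the set of joint assignments. An instance lists $m\ge1$ distinct events, each of the form $\{X_i=\alpha\}$ or $\{X_i=\alpha,\ X_{i'}=\beta\}$, together with target probabilities $\mu\in\mathbb Q^m$. Its *data graph* joins $i$ and $i'$ when some listed event involves both variables. Its size is $n+k+m$ plus the binary length of $\mu$.

Let $v_a\in\{0,1\}^m$ indicate which listed events hold under assignment $a$. For a distribution $p$ on $A$, put

$$\operatorname{err}(p)=\Big\|\sum_a p_av_a-\mu\Big\|_1,\qquad \delta=\min_p\operatorname{err}(p).$$

The minimum exists by compactness. For data graphs in a class $\mathcal G$, the problems are as follows.

- CONSISTENCY($\mathcal G$): decide whether $\delta=0$.
- CLOSEST CONSISTENCY($\mathcal G$): find the marginals of a distribution with error $\delta$.
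- SMALL SUPPORT($\mathcal G$): list such a distribution, using polynomially many assignments.

A Markov network has a positive rational potential for each value of each vertex and for each pair of values on each edge. The *weight* of an assignment is the product of the potentials it selects. MAP INFERENCE($\mathcal G$) asks for an assignment of maximum weight in a network whose graph lies in $\mathcal G$.

Throughout, $q$ is the product of the denominators of $\mu$, and $Q=q\,(m+1)!$. Both have polynomially many bits.

### 2.2 The Scaled Second-Order Perceptron

We use the Cauchy–Schwarz inequality, Cramer's rule, and the fact that Gaussian elimination over $\mathbb Q$ takes polynomial time [15]. We also use two facts about a positive definite matrix $M$. First, $\det(M+xx^\top)=(1+x^\top M^{-1}x)\det M$. Second, $M'\succeq M$ implies $M'^{-1}\preceq M^{-1}$.

**Definition 2.1 (Mistake Oracle)** *A* mistake oracle *with bound $R\ge1$ answers each query $y\in\mathbb Q^d$ with a vector $u\in\mathbb Z^d$ such that $\|u\|_2\le R$ and $u^\top y\le0$.*

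**Theorem 2.2 (Short Averages)** *Given a mistake oracle, its bound $R$, and a tolerance $\gamma\in(0,1]$, one can compute a convex combination $\bar u$ of oracle answers, with explicit coefficients, such that $\|\bar u\|_1\le\gamma$. This takes $O(d^2\log^2(2dR/\gamma))$ queries and a number of bit operations polynomial in $d$, $\log R$, and $\log(1/\gamma)$.*

The algorithm is in Figure 1. Its integer parameter $N$ is fixed in the proof.

---

Start with $M_0=I$ and $s_0=y_0=0$. For $t=1,\dots,T$, where $T=N^2$:

1. Query $y_{t-1}$ and receive $u_t$. If $u_t=0$, return it.
2. Put $x_t=\lambda_tu_t$, where $\lambda_t\in\{2^i:i\in\mathbb Z\}$ is chosen so that
$$\frac1{8N}<x_t^\top M_{t-1}^{-1}x_t\le\frac1{2N}.\tag{1}$$
3. Put $M_t=M_{t-1}+x_tx_t^\top$, $\ s_t=s_{t-1}+x_t$, and $y_t=M_t^{-1}s_t$.

Return the average $\bar u$ of the $u_t$ with weights $w_t=\lambda_t(1-x_t^\top y_T)$.

*Figure 1: The scaled second-order perceptron. Doubling $\lambda_t$ quadruples the middle term of (1), so a suitable $\lambda_t$ exists.*

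---

*Proof:* An early return is clearly correct, so in the first three steps we assume that the loop finishes. Write $M,s,y$ for $M_T,s_T,y_T$, and let $W=\sum_tw_t$.

*The vector $y$ is short.* Since $M_t\succeq M_{t-1}$,

$$s_t^\top M_t^{-1}s_t\ \le\ s_t^\top M_{t-1}^{-1}s_t\ =\ s_{t-1}^\top M_{t-1}^{-1}s_{t-1}+2x_t^\top y_{t-1}+x_t^\top M_{t-1}^{-1}x_t.\tag{2}$$

On the right, the second term is at most $0$ and the third is at most $1/(2N)$. Summing over the $N^2$ rounds gives

$$\|y\|_2^2\le y^\top My=s^\top M^{-1}s\le N/2.$$

*The weights are positive.* By Cauchy–Schwarz, $M\succeq M_{t-1}$, and (1),

$$(x_t^\top y)^2\le(x_t^\top M^{-1}x_t)(y^\top My)\le\frac1{2N}\cdot\frac N2=\frac14 .$$

Hence $w_t\ge\lambda_t/2>0$. Moreover $\sum_tw_tu_t=s-(M-I)y=y$, so $\bar u=y/W$.

*The total weight is large.* By (1), $\det M\ge(1+\frac1{8N})^{N^2}\ge2^{N/8}$. Every eigenvalue of $M$ is at most $1+R^2\sum_t\lambda_t^2\le1+4R^2W^2$. Thus $1+4R^2W^2\ge2^{N/(8d)}$, and

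$$\|\bar u\|_1^2\le\frac{d\,\|y\|_2^2}{W^2}\le\frac{2dNR^2}{2^{N/(8d)}-1}.$$

Take $N$ to be the least positive multiple of $8d$ for which the right side is at most $\gamma^2$. Then $N=O(d\log(2dR/\gamma))$.

*The numbers are short.* In every round that reaches Step 2, $u_t$ is a nonzero integer vector and $M_t\succeq I+x_tx_t^\top$. Together with (1) and $M_{t-1}\succeq I$, this gives

$$\frac1{8NR^2}\le\lambda_t^2\le\|x_t\|_2^2\le\det M_t\le\Big(1+\frac1{2N}\Big)^{N^2}\le e^{N/2}.$$

So $\lambda_t=2^i$ with $|i|=O(N+\log R)$. The entries of $M_t$ and $s_t$ are therefore dyadic rationals with $O(N+\log R)$ bits. Each query, each scale, and the final weights are computed from these by Gaussian elimination and rational arithmetic in polynomial time. ∎

## 3 Reducing CONSISTENCY to MAP INFERENCE

This section proves Theorems 3.1 and 3.5 of [1].

**Theorem 3.1 (Consistency)** *For every graph class $\mathcal G$, a polynomial-time algorithm for* MAP INFERENCE($\mathcal G$) *yields one for* CONSISTENCY($\mathcal G$). *On a consistent instance, the algorithm also returns a distribution with marginals $\mu$ supported on at most $m+1$ assignments.*

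We need two routine lemmas. The first is the observation of [1] that MAP inference optimizes linear functions of $v_a$. This is immediate if networks are specified by log-potentials. We check it for rational potentials.

**Lemma 3.2 (MAP as Linear Optimization)** *Given $y\in\mathbb Q^m$, an assignment minimizing $y^\top v_a$ can be found in polynomial time with one MAP call on the data graph.*

*Proof:* Multiply $-y$ by a common denominator to get an integer vector $c$, and let $K=2\|c\|_1^2+1$. Give the $j$th listed event the potential $1+c_j/K>0$, and set all other potentials to $1$. Expanding the product shows that $a$ has weight $1+c^\top v_a/K+E_a$, where

$$|E_a|\le\sum_{\ell\ge2}\frac{(\|c\|_1/K)^\ell}{\ell!}\le\frac{\|c\|_1^2}{K^2}<\frac1{2K}.$$

Since $c^\top v_a$ is an integer, an assignment of maximum weight maximizes it. ∎

The second lemma is the textbook elimination argument behind Carathéodory's theorem [15].

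**Lemma 3.3 (Sparsification)** *For every distribution $p$ there is a distribution $p'$ on at most $m+1$ assignments such that $\operatorname{err}(p')\le\operatorname{err}(p)$ and $\operatorname{err}(p')$ is a rational with denominator at most $Q$. If $p$ is rational and listed explicitly, then $p'$ can be computed in polynomial time.*

*Proof:* Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\mu-\sum_ap_av_a$. Then $(p,\sigma^+,\sigma^-)$ is a nonnegative solution of the $m+1$ equations

$$\sum_ap_av_a+\sigma^+-\sigma^-=\mu,\qquad\sum_ap_a=1,$$

whose coefficients are $0$ or $\pm1$. Call $\sum_j(\sigma_j^++\sigma_j^-)$ the *cost*. We will never change a variable that is zero, so the cost will always equal the error of the current distribution.

While the columns of the positive variables are linearly dependent, take a nonzero dependency $h$ among them. By Cramer's rule, $h$ can be chosen integral, with entries at most $(m+1)!$ in absolute value. Choose its sign so that moving along $h$ does not raise the cost and $h$ has a negative entry. This is possible because a direction that lowers the cost must have a negative entry. Move along $h$ until a variable reaches zero.

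At the end the columns of the positive variables are independent, so there are at most $m+1$ of them. By Cramer's rule, their values have a common denominator at most $q(m+1)!=Q$.

For the time bound, each move eliminates a variable and multiplies the common denominator by at most $(m+1)!$. All values stay at most $1+\operatorname{err}(p)$. ∎

*Proof of Theorem 3.1:* Run Figure 1 with $d=m$, $R=q(m+\|\mu\|_1)$, and $\gamma=1/(2Q)$. On a query $y$, find an assignment $a$ minimizing $y^\top v_a$ by Lemma 3.2.

If $y^\top v_a>y^\top\mu$, then no average of assignment vectors equals $\mu$, so we stop and report inconsistency. Otherwise we answer $u=q(v_a-\mu)$, which satisfies Definition 2.1.

If we never report inconsistency, the coefficients of $\bar u$ define a distribution $p$ on the assignments found, with $\operatorname{err}(p)=\|\bar u\|_1/q<1/Q$. The distribution $p'$ of Lemma 3.3 then has error $0$ and support size at most $m+1$. ∎

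## 4 Reducing CLOSEST CONSISTENCY and SMALL SUPPORT to MAP INFERENCE

One run of the same loop also solves the optimization problems. The following is Theorem 4.1 of [1], with support bound $m+1$ in place of $3m+1$.

**Theorem 4.1 (Closest Consistency and Small Support)** *For every graph class $\mathcal G$, a polynomial-time algorithm for* MAP INFERENCE($\mathcal G$) *yields one that, given marginals with data graph in $\mathcal G$, returns a distribution with error exactly $\delta$ supported on at most $m+1$ assignments.*

*Proof:* Where the previous algorithm would stop, we shift the answer just enough to continue. Let $D=2Q^2$. On a query $y$, find $a$ minimizing $y^\top v_a$ and a coordinate $j$ maximizing $|y_j|$. If $\nu$ is the marginal vector of an optimal distribution, then

$$y^\top(v_a-\mu)\le y^\top(\nu-\mu)\le\delta\,|y_j|.$$

Compute the least nonnegative multiple $r$ of $1/D$ with $y^\top(v_a-\mu)\le r|y_j|$. This does not require knowing $\delta$, and the display shows that $r<\delta+1/D$. With $e_j$ the $j$th unit vector, answer

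$$u=D\big(v_a-\mu-r\operatorname{sgn}(y_j)\,e_j\big).$$

This is an integer vector with $u^\top y\le0$ and norm at most $R=2D(m+\|\mu\|_1)+1$.

Apply Theorem 2.2 with $\gamma=1$. By the triangle inequality, the coefficients of $\bar u$ define a distribution $p$ with

$$\operatorname{err}(p)<\frac{\|\bar u\|_1}D+\delta+\frac1D\le\delta+\frac1{Q^2}.$$

Compute $p'$ by Lemma 3.3. Its error has denominator at most $Q$. So does $\delta$, by the same lemma applied to an optimal distribution. Two distinct such numbers differ by at least $1/Q^2$, so $\operatorname{err}(p')=\delta$. ∎

## A Reducing MAX ENTROPY to GENERALIZED PARTITION

Nothing above depends on this appendix, which recovers the remaining reduction of [1] (Theorem A.3 there).

GENERALIZED PARTITION($\mathcal G$) asks for the total weight of the assignments of a network on a graph in $\mathcal G$, optionally with the values on one vertex or edge fixed. Let $P$ be the convex hull of the $v_a$. A point $\mu\in P$ is *$\eta$-strictly feasible* if all points of $P$ within Euclidean distance $\eta$ of $\mu$ lie in the relative interior of $P$. As in [1], solving MAX ENTROPY to error $\epsilon$ means minimizing, to within $\epsilon$, the convex function

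$$f(z)=\ln\sum_a\exp\big(z^\top(\mu-v_a)\big).$$

To interpret this, let $p_z(a)\propto\exp(-z^\top v_a)$, which is a Markov network on the data graph. Then $\nabla f(z)=\mu-\sum_ap_z(a)v_a$. Every $p$ with marginals $\mu$ satisfies $\mathrm{KL}(p\,\|\,p_z)=f(z)-H(p)$, where $H$ is entropy. So a minimizer $z^*$ gives the maximum entropy distribution, and $f(z)-f(z^*)=\mathrm{KL}(p_{z^*}\|\,p_z)$.

**Theorem A.1 (Maximum Entropy)** *Suppose* GENERALIZED PARTITION($\mathcal G$) *has a polynomial-time algorithm. Given $\eta,\epsilon\in(0,1]$ and an $\eta$-strictly feasible instance with data graph in $\mathcal G$, one can find $z$ with $f(z)<\min f+\epsilon$ in time polynomial in the instance size, $1/\eta$, and $\log(1/\epsilon)$.*

*Proof:* We first bound a minimizer, following Singh and Vishnoi [16]. The value $f(z)$ depends only on the projection of $z$ onto $L=\operatorname{span}\{v_a-\mu\}$. For nonzero $z\in L$, the point $\mu-\eta z/\|z\|_2$ lies in $P$, since otherwise the segment from $\mu$ to it would meet the relative boundary. Hence $f(z)\ge\max_a z^\top(\mu-v_a)\ge\eta\|z\|_2$ on $L$. As $f(0)=n\ln(k+1)\le nk$, there is a minimizer $z^*$ with $\|z^*\|_\infty\le\rho-1$, where $\rho=\lceil nk/\eta\rceil+1$.

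For rational $z$ with $\|z\|_\infty\le\rho$, we can evaluate $f$ and $\nabla f$ to polynomially many bits within the stated time. Replace each potential $e^{-z_j}$ by a rational within a factor $e^{\pm\theta}$, which takes $O(\rho+\log(1/\theta))$ bits, and call GENERALIZED PARTITION. Every sum of weights is then correct to within a factor $e^{\pm m\theta}$.

Let $D=\lceil(4m\rho+4)/\epsilon\rceil$. We answer a query $(y,\tau)\in\mathbb Q^m\times\mathbb Q$ with the usual box or gradient cut.

- If $\rho\tau\le\|y\|_\infty$, choose $j$ maximizing $|y_j|$ and answer $u=(-\operatorname{sgn}(y_j)e_j,\ \rho)$. Then $u^\top(z^*,1)\ge1$.
- Otherwise $\tau>0$, and $z=y/\tau$ has $\|z\|_\infty<\rho$. Record $z$, compute $g\in\mathbb Z^m$ with $\|g-D\nabla f(z)\|_\infty\le1$, and answer $u=(-g,\lfloor g^\top z\rfloor)$. By convexity,
$$u^\top(z^*,1)\ge g^\top(z-z^*)-1\ge D\big(f(z)-f(z^*)\big)-2m\rho-1.$$
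This is at least $1$ unless $f(z)<f(z^*)+\epsilon/2$.

Both answers are integral and satisfy $u^\top(y,\tau)\le0$. Since $\|\nabla f\|_\infty\le1$, their norms are at most $R=3m\rho(D+1)$.

Theorem 2.2 with $\gamma=1/(2\rho)$ gives an average $\bar u$ of the answers with $\bar u^\top(z^*,1)\le1/2$. So some recorded $z$ has $f(z)<f(z^*)+\epsilon/2$. Evaluate $f$ to within $\epsilon/4$ at every recorded point, and return the point with the least estimate. ∎
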